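\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}

\title{Identification of index models without a known component:\\ Sharp support conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fosgerau and Kristensen (2021) identify an additive model with $J$ indices and an unknown link when every index has a known component. We show that no known component is needed. If $r$ of the indices lack one, their conclusion holds, up to an unavoidable normalization, provided that their connectedness condition survives shrinking a convex support by the factor $r+1$. Their theorem is the case $r=0$ of our main result. The factor $r+1$ is best possible, and for ellipsoidal supports the best factor has order $\sqrt r$. No function in the model has to be continuous, supports may be bounded, and the remaining regressors may be discrete. We also characterize when the link is identified. For discrete designs with supports of any shape, we give a necessary and sufficient condition that is valid at all but finitely many sizes of the support.
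\end{abstract}

\noindent\textbf{Keywords:} Nonparametric identification, Index model, Bounded support, Discrete choice, Competing risks.

\section{Introduction}

This paper concerns nonparametric identification in models of the form
\begin{equation}\label{eq:model}
\Pi(w,x,z)=\Lambda\big(a(w,x),z\big),\qquad a(w,x)=g(w)+h(x)+m(w,x)\in\R^J .
\end{equation}
Here $w$ and $x$ are values of two groups of regressors, $W$ and $X$, and $z$ is a value of the controls $Z$. The left-hand side, a vector of choice probabilities for example, is revealed by the data. The function $m$ is known, while $g$, $h$ and the link $\Lambda$ are not. Fix $r\in\{0,\dots,J\}$, write $\bar v$ for the first $r$ coordinates of $v\in\R^J$, and assume that $\bar m=0$. Thus $r$ counts the indices that have no known component.

Fosgerau and Kristensen (2021), henceforth FK, study the case $r=0$, in which $g$ is absent and the researcher specifies the whole effect of $W$ on the index. (Their known function $g$ is our $m$.) They identify $h$ and $\Lambda$ when $\Lambda$ is injective and the index has connected support, with no need for smoothness or large support. The cost is that $J$ functions of $W$ must be specified correctly. We remove this requirement, and our contribution has three parts.

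First, we identify $h$ for every $r$ (Theorems \ref{th:h} and \ref{th:convex}). To see the form of the result, let $r=J$, so that $\Pi=\Lambda(g(w)+h(x))$ with all three functions unknown. Suppose that $g(W)$ ranges over the same open convex set $C$ for every value of $X$. FK require that
\[
g\text{ is known}\quad\text{and}\quad\textstyle\bigcup_x\big(h(x)+C\big)\text{ is connected.}
\]
After a choice of coordinates for the index, we require only that
\[
\textstyle\bigcup_x\big(h(x)+\frac1{J+1}C\big)\text{ is connected.}
\]
The function $g$ need only be Borel measurable, $h$ and the injective link are arbitrary, and $X$ may take finitely many values. The general theorem allows supports that are not convex and that vary with $(x,z)$. When $h(X)$ varies continuously, even just along a curve that lies in no hyperplane, no shrinking is needed (Corollary \ref{cor:cont}).

Second, we show that the support condition is sharp (Theorems \ref{th:exact} and \ref{th:sharp}). The factor $r+1$ cannot be lowered, even if all functions are smooth. For ellipsoids the best factor lies between $\sqrt r$ and $2\sqrt r+1$. For $r=J$ and finitely many values of $(X,Z)$, we give an observable criterion for identification of $h$ under supports of any shape. It is necessary and sufficient at all but finitely many sizes of the support.

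Third, we determine when $g$ and $\Lambda$ are identified too (Theorem \ref{th:g}). This happens when the differences $\bar h(x)-\bar h(x')$ generate a dense subgroup of $\R^r$, and fails otherwise. For $r\ge1$ density takes at least $r+2$ values of $X$, and that number is generically enough. Identification of $h$ involves no such arithmetic condition.

Like FK, we start from pairs of regressor values that give the same value of $\Pi$. If the effect of $W$ is known, one such pair reveals $h(x)-h(x')$. Otherwise whole families of pairs must be used, and the following notion says how large a family has to be.

\begin{definition}
Let $d_1,\dots,d_r$ be a basis of $\R^r$ and let $L=\Z d_1+\dots+\Z d_r$. A compact set $P\subset\R^r$ is a \emph{cell} for this basis if it meets every coset of $L$, and any two of its points in the same coset can be joined by steps $\pm d_i$ that never leave $P$.
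\end{definition}

The closed parallelepiped spanned by the basis is a cell, and so is any translate of a cell. The proof has three steps. We choose $r$ pairs of values of $X$ whose effects $d_1,\dots,d_r$ serve as units of measurement. We then slide a cell around inside the support, and use connectedness to show that two candidates for $g$ differ by a linear function plus a periodic one. Finally, a periodic function has the same distribution after any translation, so it drops out when whole cells are compared. In this way one cell's worth of extra support replaces knowledge of $g$.

The closest extension of FK that we know of is due to Kristensen and Zhu (2026). They let the known component depend on both groups of regressors, and let the link be injective on only part of the support. Our term $m(w,x)$, and our freedom to work on a subset of the support, follow them. They point out that their argument rests on a rich enough supply of known translations of the index. When $r=J$ we assume none.

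Unknown $g$ has been treated under smoothness and continuous variation in both groups of regressors. Horowitz (2001) and Jacho-Ch\'avez, Lewbel and Linton (2010) do so for one index. Berry and Haile (2024) do so for $J$ indices, in a demand model where a market-level shock plays the part of $h(x)$. They assume that $g$ and $\Lambda$ are continuously differentiable and that the shock varies over an open subset of $\R^J$. We need neither assumption, but we do not address the endogeneity of prices, which is their main concern. Horowitz and H\"ardle (1996) recover the effects of discrete regressors from horizontal shifts of the link, for one index that is linear in the continuous regressors.

Several of our tools have classical sources. Iterating matches to exploit a discrete variable is the method of D'Haultf\oe uille and F\'evrier (2015) and Torgovitsky (2015) in triangular models. For $r=1$ the identifying quantity is a rotation number, as in the theory of simultaneous Abel equations (Zdun, 1989), and the factor $2$ reflects the periodicity theorem of Fine and Wilf (1965). Simpson and Tijdeman (2003) extend that theorem to functions on $\Z^r$ with $r+1$ periods, on a body that has the periods as edges. In our problem the increments along the periods are unknown and are what we wish to identify. The supremum used in Lemma \ref{lem:chain} is the device of Gottschalk and Hedlund (1955). Our treatment of ellipsoids borrows the rounding procedure of Babai (1986), and our counterexamples rest on the known covering radii of the simplex and the ball with respect to $\Z^r$ (see Kannan and Lov\'asz, 1988, for the simplex).

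Section \ref{sec:ex} describes two examples and Section \ref{sec:frame} sets out the assumptions. Section \ref{sec:main} contains the results and their proofs. Section \ref{sec:app} returns to the examples, and Section \ref{sec:end} concludes.

\section{Two motivating examples}\label{sec:ex}

Both examples are taken from FK. We indicate what a known component demands in each.

\subsection{Discrete choice models}

An agent picks the alternative $D\in\{0,\dots,J\}$ with the highest utility
\begin{equation}\label{eq:arum}
U_j=a_j(W,X)+\varepsilon_j,\qquad a_0=0,
\end{equation}
and $\Pi$ is the vector of choice probabilities given $(W,X,Z)$. To apply FK's theorem one needs $J$ continuously varying terms that enter the utilities in a known way, such as minus the log price of each alternative. The form of these terms, their relative weights and their exclusion from the other utilities must all be right. With $r=J$, the vector $W$ may instead consist of prices or personal characteristics that shift all utilities in an unknown way. Intermediate values of $r$ cover the case in which only $J-r$ alternatives have a credible special regressor.

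\subsection{Competing risks}

There are $J$ latent durations with
\begin{equation}\label{eq:risk}
\ln T_j=a_j(W,X)-\varepsilon_j .
\end{equation}
The data contain the shortest duration $Y$ and its label $D$. We let $\Pi$ consist of the conditional mean of $\ln Y$ and the conditional distribution of $D$. Even when the index is linear, a known component amounts to fixing the entire matrix of coefficients on $W$. We leave the effect of $W$ unspecified.

\section{General framework}\label{sec:frame}

Let $\cS$ be a set of points $(w,x,z)$, with projections $\cW$, $\cX$ and $\cZ$. Following FK, we take $\Pi$ to be known at every point of $\cS$. This set may be the support of $(W,X,Z)$, or any part of it on which the assumptions hold. The link may take values in any set. We regard $\R^0$ as a single point of Lebesgue measure one.

\begin{assumption}\label{A:inj}
For each $z\in\cZ$, the map $\Lambda(\cdot,z)$ is injective on $\{a(w,x):(w,x,z)\in\cS\}$.
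\end{assumption}

\begin{assumption}\label{A:meas}
The function $g$ depends on $w$ only through a known subvector $w_1$, which may be empty or all of $w$. If $r\ge1$, then $\cW$ and $g$ are Borel measurable.
\end{assumption}

A \emph{rival} is any triple $(\tilde g,\tilde h,\tilde\Lambda)$ that satisfies Assumptions \ref{A:inj}--\ref{A:meas} and, with the same $m$, generates the same $\Pi$ on $\cS$. The next two assumptions are imposed on the true model only.

\begin{assumption}\label{A:g}
Either (i) the value of $\bar g(w)$ determines $w_1$ on $\cW$, or (ii) $r=J$ and $\cW\times\{x\}\times\{z\}\subseteq\cS$ for some $(x,z)$.
\end{assumption}

Part (i) is automatic when $w_1$ is empty, as in FK. Part (ii) allows $g$ to be many-to-one.

Two points $(w,x,z)$ and $(w',x',z)$ of $\cS$ \emph{match} if $a(w,x)=a(w',x')$. By Assumption \ref{A:inj}, this is the case exactly when $\Pi$ takes the same value at both. For $x,x'\in\cX$, define
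\begin{align*}
d(x,x')&=\bar h(x)-\bar h(x'),\\
\cO(x,x')&=\{\bar g(w):(w,x,z)\text{ matches }(w',x',z)\text{ for some }w',z\}.
\end{align*}
Since $\bar m=0$, a match has $\bar g(w')=\bar g(w)+d(x,x')$. Hence $\cO(x',x)=\cO(x,x')+d(x,x')$. The overlap set $\cO(x,x')$ pools the matches found at all values of the controls.

\begin{definition}
A \emph{frame} consists of $r$ \emph{base pairs} $(x_i,x_i')$ whose vectors $d_i=d(x_i,x_i')$ form a basis of $\R^r$, a cell $P$ for this basis, and a non-empty connected set $K\subseteq\R^r$ with $K+P\subseteq\bar g(\cW)$, such that for every $k\in K$ and every $i$,
\begin{equation}\label{eq:frame}
u,\ u+d_i\in k+P\quad\Longrightarrow\quad u\in\cO(x_i,x_i').
\end{equation}
The frame \emph{links} a pair $(x,x')$ if for some $k\in K$ we have $k+d(x,x')\in K$ and $k+P\subseteq\cO(x,x')$.
\end{definition}

Thus a linked pair overlaps in a whole cell, where FK ask for a single point.

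\begin{assumption}\label{A:con}
There is a frame $\mathcal F_0$ such that $\cX\times\cX$ is the only equivalence relation on $\cX$ that (i) contains the base pairs of $\mathcal F_0$, and (ii) contains all pairs linked by a frame whenever it contains the base pairs of that frame.
\end{assumption}

It suffices that the base pairs and links of one frame form a connected graph on $\cX$. The general form lets one move on to new frames as more values of $X$ are reached, which matters when the support of $W$ drifts with $X$. Section \ref{sec:support} gives primitive conditions.

\begin{assumption}\label{A:norm}
The value of $h$ is known at $r+1$ points $x^0,\dots,x^r\in\cX$, and $\bar h(x^0),\dots,\bar h(x^r)$ are affinely independent.
\end{assumption}

This only fixes coordinates. Let $\Phi(a)=a+M\bar a+c$ be invertible, where $M$ is a $J\times r$ matrix. Then $(g+M\bar g,\ h+M\bar h+c,\ \Lambda(\Phi^{-1}(\cdot),\cdot))$ is a rival. Given affine independence, exactly one such $\Phi$ sends $h(x^0)$ to $0$ and $h(x^i)$ to the unit vector $e_i$ for $i=1,\dots,r$. We say that $h$ is \emph{identified} if $\tilde h=h$ for every rival that agrees with $h$ at $x^0,\dots,x^r$.

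FK's assumptions imply ours with $r=0$ and $w_1$ empty. In that case a frame has no base pairs and $P=K=\R^0$, so it links $(x,x')$ as soon as these values have one match. FK work on a part of the support where, for each $(x,z)$, the index ranges over an open set. Their Assumption 2 says that for each $z$ the union of these sets over $x$ is connected. So the values of $X$ that occur with $z$ cannot be split into two groups with no match between them. Their Assumption 3 says that the values of $Z$ cannot be split into two groups with no value of $(W,X)$ in common. Together these make the graph of matched pairs connected, which is Assumption \ref{A:con}. Their remaining two assumptions are our Assumptions \ref{A:inj} and \ref{A:norm}. Theorems \ref{th:h} and \ref{th:g}(a) below therefore contain their Theorems 1 and 2.

\section{Main results}\label{sec:main}

\subsection{Identification}

We first turn the existence of a rival into a functional equation. Given a rival, write $\psi=\tilde h-h$.

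\begin{lemma}\label{lem:match}
Let Assumptions \ref{A:inj}--\ref{A:g} hold. For every rival there is a Lebesgue measurable $f:\R^r\to\R^J$, equal to zero outside $\bar g(\cW)$, such that $\tilde g-g=f\circ\bar g$ on $\cW$. For all $x,x'\in\cX$,
\begin{equation}\label{eq:abel}
f\big(u+d(x,x')\big)-f(u)=\psi(x)-\psi(x'),\qquad u\in\cO(x,x').
\end{equation}
\end{lemma}

\begin{proof}
Matched points have the same value of $\Pi$. Since $\tilde\Lambda$ is injective, they also have the same rival index. Subtracting the true index, we find that every match satisfies
\begin{equation}\label{eq:diff}
(\tilde g-g)(w)+\psi(x)=(\tilde g-g)(w')+\psi(x').
\end{equation}
Suppose that $\bar g(w)=\bar g(w')$. Under Assumption \ref{A:g}(i) we get $w_1=w_1'$. Under (ii), the points $(w,x,z)$ and $(w',x,z)$ match, and \eqref{eq:diff} applies. In both cases $\tilde g-g$ takes the same value at $w$ and $w'$. So $f$ is well defined, and \eqref{eq:diff} becomes \eqref{eq:abel}.

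Measurability is trivial for $r=0$. For $r\ge1$ and a Borel set $B\subseteq\R^J$, the set $\bar g(\cW)\cap f^{-1}(B)$ is the image under $\bar g$ of the Borel set $\{w\in\cW:(\tilde g-g)(w)\in B\}$. Images of Borel sets under Borel maps are analytic, hence Lebesgue measurable (Kechris, 1995, Sections 14 and 21). The same applies to $\bar g(\cW)$, so $f$ is measurable.
\end{proof}

Connectedness enters through the next lemma. It shows that a function which is periodic within each position of a sliding cell is the restriction of a single periodic function.

\begin{lemma}\label{lem:ext}
Let $P$ be a cell for $d_1,\dots,d_r$ and let $K$ be non-empty and connected. Suppose that $f_0:\R^r\to\R^J$ is measurable, and that $f_0(u+d_i)=f_0(u)$ whenever $u,u+d_i\in k+P$ for some $k\in K$. Then some measurable $L$-periodic function $f^*$ agrees with $f_0$ on $K+P$.
\end{lemma}

\begin{proof}
Let $u\in\R^r$ and $k\in K$. Because $k+P$ is a cell, the set $(u+L)\cap(k+P)$ is non-empty and $f_0$ is constant on it. Call this value $f_k(u)$. The function $f_k$ is $L$-periodic and agrees with $f_0$ on $k+P$. It is measurable, since it is a translate of $f_0$ on each of the countably many sets $\ell+k+P$, $\ell\in L$, and these cover $\R^r$.

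Fix $u$ and $k$. The points of $u+L$ outside the compact set $k+P$ form a closed set, so their distance from $k+P$ is at least some $\epsilon>0$. If $k'\in K$ and $|k'-k|<\epsilon$, then $(u+L)\cap(k'+P)\subseteq k+P$, and so $f_{k'}(u)=f_k(u)$. Thus $k\mapsto f_k(u)$ is locally constant on the connected set $K$, and hence constant. Take $f^*=f_k$ for any $k\in K$.
\end{proof}

We can now compare the two cells of a linked pair.

\begin{lemma}\label{lem:link}
Let Assumptions \ref{A:inj}--\ref{A:g} hold. Given a rival and a frame, let $M$ be the $J\times r$ matrix with $Md_i=\psi(x_i)-\psi(x_i')$ for all $i$. Then $f(u)=Mu+f^*(u)$ on $K+P$, where $f^*$ is measurable and $L$-periodic. For every pair $(x,x')$ linked by the frame,
\[
\psi(x)-\psi(x')=Md(x,x'),
\]
and $d(x,x')$ is a period of $f^*$.
\end{lemma}

\begin{proof}
By \eqref{eq:frame} and \eqref{eq:abel}, Lemma \ref{lem:ext} applies to $f_0(u)=f(u)-Mu$ and gives $f^*$. Let $(x,x')$ be linked at $k\in K$, and put $d=d(x,x')$ and $b=\psi(x)-\psi(x')-Md$. If $u\in k+P$, then $u\in\cO(x,x')$ and both $u$ and $u+d$ lie in $K+P$. So \eqref{eq:abel} gives
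\begin{equation}\label{eq:shift}
f^*(u+d)=f^*(u)+b .
\end{equation}
Both sides are $L$-periodic and $k+P$ meets every coset of $L$. Hence \eqref{eq:shift} holds for all $u\in\R^r$.

Let $\xi$ be uniformly distributed on the torus $\R^r/L$. Then $\xi+d$ is also uniform, so $f^*(\xi)+b$ has the same distribution as $f^*(\xi)$. If $b\ne0$, a ball of positive probability would have infinitely many disjoint translates with that same probability. Therefore $b=0$.
\end{proof}

The main theorem follows by passing from frame to frame.

\begin{theorem}\label{th:h}
Under Assumptions \ref{A:inj}--\ref{A:con}, every rival satisfies $\tilde h=h+M\bar h+c$ on $\cX$ for some $J\times r$ matrix $M$ and some $c\in\R^J$. If Assumption \ref{A:norm} also holds, then $h$ is identified on $\cX$.
\end{theorem}

\begin{proof}
Let $M$ be the matrix that Lemma \ref{lem:link} assigns to $\mathcal F_0$. Call $x$ and $x'$ equivalent if $\psi-M\bar h$ takes the same value at both. The base pairs of $\mathcal F_0$ are equivalent by the definition of $M$. If the base pairs of any frame are equivalent, then the matrix of that frame is $M$, and Lemma \ref{lem:link} shows that the pairs it links are equivalent. By Assumption \ref{A:con}, $\psi-M\bar h$ is a constant $c$. If $\psi$ vanishes at $x^0,\dots,x^r$, then the affine map $u\mapsto Mu+c$ vanishes at $r+1$ affinely independent points, so $M=0$ and $c=0$.
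\end{proof}

With $h$ in hand, what remains unknown about $g$ and $\Lambda$ is a periodic function.

\begin{theorem}\label{th:g}
Let Assumptions \ref{A:inj}--\ref{A:g} hold.
\begin{itemize}
\item[(a)] Suppose that the vectors $d(x,x')$ of the base pairs and links of a frame generate a dense subgroup of $\R^r$. Then for every rival with $\tilde h=h$ there are $c\in\R^J$ and a null set $N\subset\R^r$ such that
\[
\tilde g(w)=g(w)+c,\qquad\tilde\Lambda\big(a(w,x)+c,z\big)=\Lambda\big(a(w,x),z\big)
\]
for all $(w,x,z)\in\cS$ with $\bar g(w)\in(K+P)\setminus N$.
\item[(b)] Suppose that the group $\Gamma$ generated by all the vectors $d(x,x')$ is not dense in $\R^r$. Then there is a rival with $\tilde h=h$ and $\tilde g=g+f\circ\bar g$, where $f$ is smooth and is constant on no set of positive measure.
\end{itemize}
\end{theorem}

\begin{proof}
(a) In Lemma \ref{lem:link} we have $M=0$, so $f=f^*$ on $K+P$, and $f^*$ has a dense group of periods. The arctangent of each coordinate of $f^*$ is an integrable function on the torus. Translation is continuous in $L^1$, so this function is invariant in $L^1$ under all translations, and is therefore constant almost everywhere. This gives the claim about $\tilde g$. At the points concerned the rival index is $a(w,x)+c$, and both links return $\Pi(w,x,z)$.

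(b) The closure of $\Gamma$ is a proper closed subgroup of $\R^r$, so there is $\theta\ne0$ with $\theta\cdot\gamma\in\Z$ for all $\gamma\in\Gamma$. Let $\tau(u)=\epsilon\sin(2\pi\theta\cdot u)e_1$, where $0<2\pi\epsilon|\theta|<1$. The map $\Phi(a)=a+\tau(\bar a)$ is the identity plus a smooth contraction, hence a diffeomorphism of $\R^J$. Fix $x_0\in\cX$ and put $f(u)=\tau(u+\bar h(x_0))$. Since $\tau$ is $\Gamma$-periodic, $f(\bar g(w))=\tau(\bar a(w,x))$ for every $x$. So the index formed from $\tilde g$ and $h$ is $\Phi(a(w,x))$, and $\tilde\Lambda(\cdot,z)=\Lambda(\Phi^{-1}(\cdot),z)$ completes the rival. The level sets of $f$ are null.
\end{proof}

If the base pairs and links of one frame connect $\cX$, the groups in (a) and (b) coincide. Density is then necessary and sufficient for the conclusion of (a). The set $N$ is empty when $r=0$, and has probability zero whenever $\bar g(W)$ has a density. For $r\ge1$, density is impossible with $r+1$ or fewer values of $X$. If $\bar h$ takes the $r+2$ values $0,e_1,\dots,e_r,\mu$, then by Kronecker's theorem $\Gamma$ is dense exactly when $1,\mu_1,\dots,\mu_r$ are rationally independent, which holds for almost every $\mu$.

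\subsection{How much support is enough}\label{sec:support}

Let $C\subseteq\bar g(\cW)$ be non-empty. Call $x$ and $x'$ \emph{comparable on $C$} if
\[
u,\ u+d(x,x')\in C\quad\Longrightarrow\quad u\in\cO(x,x').
\]
For $r=J$, this holds whenever there is a $z$ at which $g(W)$ covers $C$ both for $X=x$ and for $X=x'$. Different pairs may use different values of $z$, so two values of $X$ at each value of the controls can be enough. For $r<J$, comparability also requires the known component to vary enough to equate the last $J-r$ indices.

For $\kappa>0$, let $\GG(C,\kappa)$ be the graph on $\cX$ that joins $x$ and $x'$ when they are comparable on $C$ and
\[
\kappa\,d(x,x')\in C-C .
\]
This inclusion says that $\bar h(x)+C/\kappa$ and $\bar h(x')+C/\kappa$ intersect. With a common open connected support $C$ and $r=J$, FK's connectedness condition is that $\GG(C,1)$ is connected.

We shall use the following consequence of the definitions.
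\begin{quote}
$(\ast)$ Suppose that $r$ pairs are comparable on $C$, that their vectors form a basis with cell $P$, and that $K$ is non-empty and connected with $K+P\subseteq C$. Then these form a frame, which links every pair that is comparable on $C$ and has $d(x,x')\in K-K$.
\end{quote}
Indeed, \eqref{eq:frame} follows from $k+P\subseteq C$. If $d(x,x')=k'-k$ with $k,k'\in K$, then both $k+P$ and $k+P+d(x,x')$ lie in $C$, so $k+P\subseteq\cO(x,x')$.

\begin{theorem}\label{th:convex}
Suppose that the vectors $d(x,x')$ span $\R^r$. Then Assumption \ref{A:con} holds, with a single frame whose links connect $\cX$, in each of the following cases:
\begin{itemize}
\item[(a)] $C$ is convex and $\GG(C,r+1)$ is connected;
\item[(b)] $C$ is an open or closed solid ellipsoid and $\GG(C,2\sqrt r+1)$ is connected.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\kappa$ be the factor in question. Since the graph is connected, the vectors of its edges span $\R^r$. Choose $r$ edges whose vectors $d_1,\dots,d_r$ form a basis, and put $K=C/\kappa$. Every edge has its vector in $K-K$. By $(\ast)$, it is enough to find a cell $P$ with $K+P\subseteq C$.

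(a) Write $d_i=p_i-q_i$ with $p_i,q_i\in K$. The sum $P$ of the $r$ segments $[q_i,p_i]$ is a translate of the parallelepiped, hence a cell. Each point of $K+P$ is a sum of $r+1$ points of $C/(r+1)$, and so lies in $C$ by convexity.

(b) A translation of $C$ can be absorbed in $P$, and linear maps carry cells to cells. So we may assume that $C$ is a ball of radius $R$ about the origin. Put $\delta=2R/\kappa$, so that $|d_i|\le\delta$. Choose orthonormal coordinates in which only the first $i$ entries of $d_i$ can be non-zero, and let $P=[-\delta,\delta]^r$. Then $K+P\subseteq C$, because $\delta/2+\sqrt r\,\delta=R$.

It remains to show that $P$ is a cell. Let $L_j\subset\R^j$ be the lattice generated by $d_1,\dots,d_j$. A closed box in $\R^j$ with sides parallel to the axes and of length at least $\delta$ meets every coset of $L_j$: adjust coordinate $j$ by a multiple of $d_j$, then coordinate $j-1$ by a multiple of $d_{j-1}$, and so on.

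We prove by induction that $[-\delta,\delta]^j$ is a cell for $d_1,\dots,d_j$, the case $j=0$ being trivial. Sort the points of a coset of $L_j$ in this cube into layers by their last coordinate. Each layer is the part of a coset of $L_{j-1}$ in $[-\delta,\delta]^{j-1}$. By induction, its points can be joined to one another within the layer. Now take two consecutive layers, ordered so that adding $d_j$ takes the last coordinate of the first to that of the second. The points of $[-\delta,\delta]^{j-1}$ that stay in this cube when the first $j-1$ entries of $d_j$ are added form a box with sides at least $\delta$. This box contains a point of the first layer, and $d_j$ carries that point into the second. So all layers are joined.
\end{proof}

Part (b) improves on (a) when $r\ge5$. If arbitrarily small cells are available, no extra support is needed at all, and convexity can be dropped.

\begin{corollary}\label{cor:cont}
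Let Assumptions \ref{A:inj}--\ref{A:g} and \ref{A:norm} hold, let $C$ be open and connected, and let $\GG(C,1)$ be connected. Suppose that for every $\epsilon>0$ the edge vectors $d(x,x')$ of this graph that are shorter than $\epsilon$ span $\R^r$. Then $h$ is identified, and the conclusion of Theorem \ref{th:g}(a) holds with $C$ in place of $K+P$.
\end{corollary}

\begin{proof}
Write $C$ as an increasing union of compact connected sets $K_n$ with non-empty interior. For each $n$, choose $r$ edges whose vectors form a basis so short that their parallelepiped $P_n$, with a vertex at $0$, satisfies $K_n+P_n\subseteq C$. By $(\ast)$ this gives a frame. Fix a rival and let $M_n$ be the matrix of the $n$th frame in Lemma \ref{lem:link}.

Each edge has its vector in $K_n-K_n$ for all large $n$, and is then linked by the $n$th frame. Applying this to the base pairs of the first frame gives $M_n=M_1$ for all large $n$. Hence $\psi(x)-\psi(x')=M_1d(x,x')$ on every edge. So $\psi-M_1\bar h$ is constant, and Assumption \ref{A:norm} identifies $h$.

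Since $K_n-K_n$ is a neighbourhood of $0$, the $n$th frame links all sufficiently short edges. Their vectors include arbitrarily short bases, and so generate a dense subgroup. Theorem \ref{th:g}(a) therefore applies on each $K_n$. The constants $c$ agree because $K_1$ has positive measure.
\end{proof}

The two conditions on the graph hold if all pairs are comparable on $C$ and $\bar h(\cX)$ is connected and lies in no hyperplane. The reason is that any two points of a connected set can be joined within it by arbitrarily short jumps. A single continuous regressor in $X$ can thus be enough, whatever the number of indices.

\subsection{How much support is necessary}

Until Theorem \ref{th:sharp}, let $r=J$ and let $\cX$ and $\cZ$ be finite. Let $g$ be Borel and one-to-one on a Borel domain, and let each $\Lambda(\cdot,z)$ be injective on $\R^J$. A \emph{design} $\cG$ is a family of bounded open sets $\cG(x,z)$ in the range of $g$, at least one of which is non-empty for each $x$. It determines $\cS=\{(w,x,z):g(w)\in\cG(x,z)\}$. Assumptions \ref{A:inj}--\ref{A:g} then hold, and the overlap sets
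\[
\cO(x,x')=\textstyle\bigcup_z\ \cG(x,z)\cap\big(\cG(x',z)-d(x,x')\big)
\]
are open. Write $\cG\Subset\cG'$ if the closure of each $\cG(x,z)$ lies in $\cG'(x,z)$.

A \emph{chain} is a sequence of points $u_0,\dots,u_n$, $n\ge0$, together with pairs $(x_i,x_i')$ such that $u_{i-1}\in\cO(x_i,x_i')$ and $u_i=u_{i-1}+d(x_i,x_i')$ for $i=1,\dots,n$. Chains are observable, since they correspond to sequences $w^0,\dots,w^n$ with $\Pi(w^{i-1},x_i,z_i)=\Pi(w^i,x_i',z_i)$. The \emph{sum} of a function $\beta$ on $\cX$ along the chain is $\sum_i\{\beta(x_i)-\beta(x_i')\}$.

Let $\cB(\cG)$ be the vector space of functions $\beta:\cX\to\R$ whose sums are bounded over all chains. It contains the constants. It also contains the coordinates of $h$, because the sum of $h$ is $u_n-u_0$.

\begin{lemma}\label{lem:chain}
Let $\cG\Subset\cG'$.
\begin{itemize}
\item[(a)] For every rival under the design $\cG'$, the coordinates of $\tilde h$ lie in $\cB(\cG)$.
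\item[(b)] Every $\tilde h$ close enough to $h$ whose coordinates lie in $\cB(\cG')$ is part of a rival under the design $\cG$. One can take $\tilde g=\Phi\circ g$ and $\tilde\Lambda(\cdot,z)=\Lambda(\Phi_z^{-1}(\cdot),z)$, where $\Phi$ and $\Phi_z$ are $C^\infty$ diffeomorphisms of $\R^J$ that tend uniformly to the identity as $\tilde h\to h$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a ball $E$ about the origin with $\cG(x,z)+E\subseteq\cG'(x,z)$ for all $(x,z)$.

(a) A chain of $\cG$ translated by any $y\in E$ is a chain of $\cG'$. By \eqref{eq:abel}, the sum of $\psi$ along it equals $f(u_n+y)-f(u_0+y)$. As $f$ is measurable and vanishes outside a bounded set, there is $R$ such that $\{|f|>R\}$ has less than half the volume of $E$. For some $y\in E$ both terms then have norm at most $R$. So all sums of $\psi$ are bounded by $2R$.

(b) Let $\beta\in\cB(\cG')$, and let $\phi^0(u)$ be the supremum of its sums over the chains of $\cG'$ that end at $u$, including the chain with $n=0$. This function is bounded and vanishes outside a bounded set. It is lower semicontinuous, because every chain can be translated slightly. Appending a step to a chain, and then doing the same with the reverse step, shows that
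\[
\phi^0\big(u+d(x,x')\big)=\phi^0(u)+\beta(x)-\beta(x')
\]
whenever $u$ lies in the overlap set of $(x,x')$ under $\cG'$. Consequently the formula
\[
\tau^0_z\big(u+h(x)\big)=\phi^0(u)+\beta(x),\qquad u\in\cG'(x,z),
\]
defines $\tau^0_z$ without ambiguity. Set $\tau_z^0=0$ elsewhere. It is a bounded Borel function with bounded support. Convolve $\phi^0$ and $\tau^0_z$ with one smooth probability density supported in $E$. This gives smooth compactly supported functions $\phi$ and $\tau_z$ with
\[
\tau_z\big(u+h(x)\big)=\phi(u)+\beta(x),\qquad u\in\cG(x,z).
\]

Carry this out for each member $\beta_l$ of a basis of $\cB(\cG')$, and write $\tilde h=h+\sum_l\beta_lv_l$ with $v_l\in\R^J$. For small $v_l$, the maps
\[
\Phi(u)=u+\textstyle\sum_l\phi_l(u)v_l,\qquad\Phi_z(a)=a+\sum_l\tau_{z,l}(a)v_l
\]
are diffeomorphisms. They satisfy $\Phi(g(w))+\tilde h(x)=\Phi_z(g(w)+h(x))$ on $\cS$, so the stated triple is a rival.
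\end{proof}

The two halves of the lemma meet for all but finitely many members of an expanding family of designs.

\begin{theorem}\label{th:exact}
Let Assumption \ref{A:norm} hold. Let $\cG_t$, for $t$ in an open interval, be designs with $\cG_s\Subset\cG_t$ whenever $s<t$. Let $\mathcal H_t$ be the affine space of functions $\cX\to\R^J$ that agree with $h$ at $x^0,\dots,x^J$ and have all coordinates in $\cB(\cG_t)$. For all but at most $|\cX|-J-1$ values of $t$, the identified set for $h$ under $\cG_t$ lies in $\mathcal H_t$ and contains a neighbourhood of $h$ in $\mathcal H_t$. For these $t$,
\[
h\text{ is identified}\quad\Longleftrightarrow\quad\dim\cB(\cG_t)=J+1 .
\]
\end{theorem}

\begin{proof}
The spaces $\cB(\cG_t)$ shrink as $t$ grows, and their dimension lies between $J+1$ and $|\cX|$. So, with at most $|\cX|-J-1$ exceptions, there are $s<t<s'$ with $\cB(\cG_s)=\cB(\cG_t)=\cB(\cG_{s'})$. Apply Lemma \ref{lem:chain}(a) to $\cG_s\Subset\cG_t$ and Lemma \ref{lem:chain}(b) to $\cG_t\Subset\cG_{s'}$. Finally, affine functions of $h$ can take any prescribed values at $x^0,\dots,x^J$. Hence $\mathcal H_t$ has dimension $J(\dim\cB(\cG_t)-J-1)$.
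\end{proof}

Since the rivals in Lemma \ref{lem:chain}(b) are smooth transformations of the truth, assuming differentiability would not change this criterion. We now use them to show that the factors in Theorem \ref{th:convex} cannot be improved, apart from the constant in the case of ellipsoids.

\begin{theorem}\label{th:sharp}
Let $1\le r\le J$, and let $\Lambda$ be any injective function on $\R^J$.
\begin{itemize}
\item[(a)] For every $0<\kappa<r+1$ there is a model with link $\Lambda$, no controls, linear $g$ and $m$, $|\cX|=r+2$ and $\cS=\cW\times\cX$, with the following properties. Assumptions \ref{A:inj}--\ref{A:g} and \ref{A:norm} hold, $C=\bar g(\cW)$ is an open simplex, $\GG(C,\kappa)$ is connected, and $h$ is not identified.
\item[(b)] For every $0<\kappa<\sqrt r$ the same is true with $C$ an open ball.
\end{itemize}
In both cases the rival is a smooth transformation of the true model.
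\end{theorem}

\begin{proof}
Suppose first that $r=J$. Let $g(w)=w$ and $\cX=\{x^0,\dots,x^r,x^*\}$, with
\[
h(x^0)=0,\qquad h(x^i)=e_i\quad(1\le i\le r),\qquad h(x^*)=-\mu,
\]
where $1,\mu_1,\dots,\mu_r$ are rationally independent. Let $C'$ be a bounded open set that contains the closure of $C$. Suppose that there is a non-empty open set $Q$ with $Q+\Z^r=Q$ and
\begin{equation}\label{eq:hole}
(C'-\mu)\cap\big(C'+h(x^i)\big)\cap Q=\emptyset,\qquad i=0,\dots,r.
\end{equation}
We claim that $h$ is then not identified when $\cW=C$.

Let $\nu(a)$ be the least integer $n\ge0$ with $a+n\mu\in Q$. By Kronecker's theorem, the open sets $Q-n\mu$, $n\ge0$, cover the torus $\R^r/\Z^r$. Finitely many of them suffice, so $\nu$ is bounded. It is $\Z^r$-periodic, and $\nu(a+\mu)=\nu(a)-1$ for $a\notin Q$.

Consider one step, from $u$ to $u'$, of a chain in the design with common support $C'$. If its pair does not involve $x^*$, then $u'-u\in\Z^r$ and $\nu(u')=\nu(u)$. If its pair is $(x^i,x^*)$, then $a=u+h(x^i)=u'-\mu$ lies outside $Q$ by \eqref{eq:hole}. Hence
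\[
\nu(u')=\nu(a+\mu)=\nu(a)-1=\nu(u)-1 .
\]
The reverse step raises $\nu$ by one, and the pair $(x^*,x^*)$ leaves $u$ unchanged. So the sum of $\beta=\mathbf 1\{x=x^*\}$ along any chain is $\nu(u_n)-\nu(u_0)$, which is bounded. By Lemma \ref{lem:chain}(b), $h+\beta v$ is part of a rival on $C$ for every small $v\in\R^r$. This function agrees with $h$ at $x^0,\dots,x^r$, which proves the claim.

(a) Let $\Delta=\{u:u_j>0\text{ for all }j,\ \sum_ju_j<1\}$, and choose $\max(\kappa,r)<t<t'<r+1$. Let $C'=t'\Delta$, and let $C$ be a translate of $t\Delta$ whose closure lies in $C'$. Choose $\mu\in\Delta$ with $\sigma:=\sum_j\mu_j>t'-r$, and put
\[
Q=\big\{y\in(0,1)^r:\textstyle\sum_jy_j>t'-\sigma\big\}+\Z^r .
\]
This set is non-empty because $t'-\sigma<r$. A point of $(C'-\mu)\cap(C'+h(x^i))$ has positive coordinates with sum less than $t'-\sigma$. The sum of their fractional parts is no larger, so the point is not in $Q$. Thus \eqref{eq:hole} holds. Since $\kappa<t$, the vectors $\kappa e_i$ and $\kappa\mu$ lie in $C-C$. So $x^0$ is joined to every other point in $\GG(C,\kappa)$.

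(b) Choose $\kappa/2<R<R'<\sqrt r/2$ and $|\mu|<1$. Let $C$ and $C'$ be the open balls about the origin with radii $R$ and $R'$. Let $Q$ be the set of points at distance more than $R'$ from $\Z^r$. It contains $(\frac12,\dots,\frac12)$ and misses every $C'+h(x^i)$, so \eqref{eq:hole} holds. Since $\kappa<2R$, the point $x^0$ is again joined to all the others.

For $r<J$, let $\cW=C\times(0,1)^{J-r}$, $g(w)=(w_1,0)$ and $m(w,x)=(0,w_2)$, and append $J-r$ zeros to $h$. All pairs are comparable on $C$. Extending the diffeomorphisms above by the identity in the last $J-r$ coordinates gives the required rival.
\end{proof}

All inequalities in this proof are strict, so for small $v$ the rival satisfies the same graph condition on a slightly smaller simplex or ball. Imposing the condition on rivals as well would therefore not help. Also, a single frame gives the exact threshold in the simplex example. The proof shows that $h$ is not identified on a translate of $t\Delta$ when $t<r+\sigma$. When $t>r+\sigma$, the base pairs $(x^i,x^0)$ with $P=[0,1]^r$ and $K=(t-r)\Delta$ form a frame on $t\Delta$ that links $x^0$ and $x^*$, and $h$ is identified.

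\section{Applications}\label{sec:app}

We return to the models of Section \ref{sec:ex}, under the condition on the errors that FK use.

\begin{assumption}\label{A:eps}
For each $z\in\cZ$, conditionally on $Z=z$, the vector $\varepsilon$ is independent of $(W,X)$ and has an everywhere positive density.
\end{assumption}

Independence puts both models in the form \eqref{eq:model}. We state the results for the least informative case, $r=J$.

\subsection{Additive random utility}

Injectivity is well known here (Hofbauer and Sandholm, 2002), and the argument is short. Suppose that $a'-a$ is not constant across the alternatives, and let $I$ be the set of alternatives on which it is largest. Apart from ties, which have probability zero, every $\varepsilon$ that leads to a choice in $I$ under $a$ also does so under $a'$. A non-empty open set of values of $\varepsilon$ does so only under $a'$. Hence the choice probabilities differ. As $a_0=a_0'=0$, Assumption \ref{A:inj} follows.

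\begin{corollary}\label{cor:arum}
Let the model \eqref{eq:arum} satisfy Assumptions \ref{A:meas} and \ref{A:eps}, with $r=J$. Suppose that $W$ has the same support $\cW$ at every value of $(X,Z)$, that $g(\cW)$ contains a convex set $C$, and that $h(\cX)$ lies in no hyperplane. Suppose also that any two values of $X$ are joined by a finite sequence in which neighbours $x,x'$ occur with a common value of $Z$ and satisfy
\[
h(x)-h(x')\in\tfrac1{J+1}(C-C).
\]
Then every model \eqref{eq:arum} that satisfies Assumptions \ref{A:meas} and \ref{A:eps} and gives the same choice probabilities has $\tilde h=Bh+c$ for some matrix $B$ and vector $c$.
\end{corollary}

\begin{proof}
Assumption \ref{A:g}(ii) holds and $\GG(C,J+1)$ is connected. Apply Theorems \ref{th:convex}(a) and \ref{th:h}.
\end{proof}

Ordinary exclusion restrictions reduce $B$ further. Suppose that each alternative $j$ has an attribute, possibly binary, such that changing it between two given values of $X$ shifts utility $j$ and is known to leave the others unchanged. Then $Be_j$ is a multiple of $e_j$, so each $h_j$ is identified up to location and scale. Ratios of the effects of different attributes on the same alternative are then identified without knowing how $W$ enters.

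By comparison, Matzkin (1993) and Allen and Rehbeck (2019) use continuous regressors that are specific to each alternative, and FK use $J$ terms of known form. On the other hand, the first two papers do not need the index to be additive in $w$ and $x$.

\subsection{Competing risks}

Applied to $-a$, the argument above shows that the distribution of $D$ determines $a$ up to a constant added to all coordinates. The mean of $\ln Y$ moves one for one with that constant. So Assumption \ref{A:inj} holds when this mean exists, and the proof of Corollary \ref{cor:arum} gives the following.

\begin{corollary}
Corollary \ref{cor:arum} remains true for the model \eqref{eq:risk}, with $\Pi$ as in Section \ref{sec:ex} in place of the choice probabilities, if the errors are required to have finite conditional means.
\end{corollary}

Heckman and Honor\'e (1989) obtain identification from regressors with large support, and Lee and Lewbel (2013) from a rank condition on an operator. Neither requires additivity. Given additivity, bounded variation in $W$ and a discrete $X$ are enough, and no part of the index has to be known.

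\section{Conclusion}\label{sec:end}

In an additive index model, a known component can be replaced by a bounded amount of extra support. For convex supports the exact worst-case factor is one plus the number of indices without a known component, and the extra support is not needed when the other regressors vary continuously. Three questions remain open. Theorem \ref{th:exact} is silent at its finitely many exceptional values. The best factor for ellipsoids is determined only up to a constant. Finally, our lower bounds concern the whole class \eqref{eq:model}: for $J\ge2$ the rival links need not come from a random utility model, so that subclass may be identified from less.

\end{document}
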